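\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Short Proofs of Stability and Stabilization Criteria for It\^o Stochastic T-S Models via Separation of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short proofs of the stability and stabilization theorems of Zhou, Han and Zhang for It\^o stochastic T-S models. The stability theorem is proved in its original setting: a complete product rule base, and differentiable membership functions $\mu$ with $t\mu'(t)$ bounded. There the line integral Lyapunov function is a quadratic form plus functions of one variable. Its Hessian estimate thus becomes a scalar inequality, which replaces a rank-one argument containing an invalid step. The two closed-loop theorems need no line integral at all, since their matrix inequalities already supply a common quadratic Lyapunov function. They hold for arbitrary continuous basis functions, and every feasible point of the design problem gives a stabilizing controller, so no cone complementarity iteration is required. An example shows that the stability theorem cannot be reduced to a quadratic Lyapunov function in the same way.
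\end{abstract}

\begin{IEEEkeywords}
Hessian matrix, line integral Lyapunov function, linear matrix inequality, stochastic stability, T-S model.
\end{IEEEkeywords}

\section{Introduction}
Takagi-Sugeno (T-S) models \cite{TS} describe a nonlinear plant as a state-dependent convex combination of linear ones. A common quadratic Lyapunov function turns their stability analysis into linear matrix inequalities (LMIs), which can be relaxed by a positive definite block matrix of slack variables \cite{KL}. Lyapunov matrices that vary with the basis functions are more flexible, but they bring in time derivatives of those functions \cite{THW}. Rhee and Won \cite{RW} avoided these derivatives with a line integral Lyapunov function. Their matrices have a special structure that makes the integral path-independent, a requirement that cannot be ignored \cite{GG}. More general integral Lyapunov functions were studied in \cite{GSB}.

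For a model driven by a Wiener process, It\^o's formula also involves the Hessian matrix of the Lyapunov function. Zhou, Han and Zhang \cite{ZHZ} extended the line integral method to this case. They stated a stability criterion (their Theorem 1), a closed-loop version (Theorem 2), and a controller design by trace minimization (Theorem 3). Their argument takes the properties of the line integral from \cite{RW}, expands the Hessian into one rank-one term per rule, and estimates each term through a similarity transformation. The design further uses a decoupling lemma and the cone complementarity method of \cite{EOA}. We know of no other proof of these theorems.

This paper proves all three theorems, without strengthening their hypotheses, from two observations. First, for the complete rule base of this model, the rank-one terms add up to a \emph{diagonal} matrix. They should therefore be summed before they are estimated, and the bound on the membership derivatives then applies entry by entry. Second, the closed-loop conditions are imposed separately on each Lyapunov matrix $P_k$. Any one of these matrices is therefore a common quadratic certificate, and a single substitution extracts it from the design LMI.

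The separation of variables behind the first observation is implicit in the construction of \cite{RW}, and a quadratic form plus one-dimensional integrals is the classical Lur'e-Postnikov form. We claim neither as new. The contribution is their use to remove the matrix Hessian estimate, together with the quadratic reduction of the design. No lemma of \cite{ZHZ} or \cite{RW} is assumed.

Section II sets up the model and a standard Lyapunov test. Sections III and IV treat stability and controller design. Section V contains an example, and Section VI concludes.

We keep the notation of \cite{ZHZ}, and references to that paper follow its arXiv version. Thus $A^\tau$ is the transpose, $A^S=A+A^\tau$, and $*$ marks a block determined by symmetry. Inequalities between symmetric matrices refer to the semidefinite order, and $[Q_{ij}]$ is the matrix with blocks $Q_{ij}$.

\section{Problem Formulation and Preliminaries}
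Let $\mathcal S=\{1,\dots,s\}$ index the rules and $\mathcal N=\{1,\dots,n\}$ the state coordinates. The coordinate $x_j$ has continuous normalized membership functions $\mu_j^1,\dots,\mu_j^{s_j}:\mathbb R\to[0,1]$ with sum one. Rule $i$ selects the function numbered $\alpha_{ij}$, and its basis function is
\begin{equation}\label{basis}
h_i(x)=\prod_{j=1}^n\mu_j^{\alpha_{ij}}(x_j).
\end{equation}
The rule base is \emph{complete}: every possible tuple $(\alpha_{i1},\dots,\alpha_{in})$ occurs for exactly one $i$. This is the premise structure of \cite{RW}, on which \cite{ZHZ} relies for path independence and for the identity $\sum_i h_i=1$. The plant is
\begin{equation}\label{plant}
dx=\sum_{i=1}^s h_i(x)(A_ix+B_iu)\,dt+C(x)x\,dW,
\end{equation}
where $C(x)=\sum_i h_i(x)C_i$ and $W$ is a scalar Wiener process. The open- and closed-loop systems below have continuous coefficients of linear growth, so they have global weak solutions. Our conclusions hold for every solution, and uniqueness is not used.

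\begin{definition}[\cite{Mao}]
The origin is \emph{stochastically asymptotically stable in the large} if, for solutions with $x(0)=x_0$,
\begin{enumerate}
\item[i)] $\mathcal P\{\sup_{t\ge0}|x(t)|\ge r\}\to0$ as $x_0\to0$, for each $r>0$;
\item[ii)] $x(t)\to0$ almost surely, for each $x_0\in\mathbb R^n$.
\end{enumerate}
\end{definition}

The Lyapunov matrices of \cite{RW,ZHZ} have the form
\begin{equation}\label{structure}
P_i=\bar P+D_i,\qquad D_i=\diag(d_1^{\alpha_{i1}},\dots,d_n^{\alpha_{in}}),
\end{equation}
where $\bar P$ is symmetric with zero diagonal and the $d_j^\rho$, $1\le\rho\le s_j$, are real numbers.

\begin{assumption}[\cite{ZHZ}]\label{ass}
The membership functions are differentiable, and there are constants $\beta_{ij}>0$ with
\[
|t\,(\mu_j^{\alpha_{ij}})'(t)|\le\beta_{ij},\qquad t\in\mathbb R,\ i\in\mathcal S,\ j\in\mathcal N.
\]
We put $\beta=\sum_{i,j}\beta_{ij}$.
\end{assumption}

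Two elementary inequalities will be used. For $H\ge0$, convexity of $y\mapsto y^\tau Hy$ gives
\begin{equation}\label{jensen}
C(x)^\tau HC(x)\le\sum_i h_iC_i^\tau HC_i.
\end{equation}
If $[Q_{ij}]\ge\lambda I$ with $\lambda>0$, testing on $(h_1x,\dots,h_sx)$ gives
\begin{equation}\label{slack}
\sum_{i,j}h_ih_j\,x^\tau Q_{ij}x\ge\lambda\sum_i h_i^2|x|^2\ge\frac{\lambda}{s}|x|^2.
\end{equation}

The next lemma is the usual stochastic Lyapunov test (cf.\ \cite{Mao}). We include its proof because Assumption~\ref{ass} does not make the derivatives continuous.

\begin{lemma}\label{test}
Consider $dx=f(x)\,dt+g(x)\,dW$ with $f,g$ continuous. Let $V(x)$ be a quadratic form plus $\sum_jF_j(x_j)$, where each $F_j$ has a bounded second derivative, and put $\mathcal LV=f^\tau\nabla V+\frac12g^\tau(\nabla^2V)g$. If
\[
a|x|^2\le V(x)\le b|x|^2,\qquad \mathcal LV(x)\le-c|x|^2
\]
for all $x$ and some $a,b,c>0$, then the origin is stochastically asymptotically stable in the large.
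\end{lemma}

\begin{proof}
The scalar It\^o formula for a continuous semimartingale holds unchanged for $C^1$ functions with locally absolutely continuous derivative \cite{OS}. It therefore applies to each $F_j$, and $dV=\mathcal LV\,dt+g^\tau\nabla V\,dW$. With $\gamma=c/b$ we have $\mathcal LV+\gamma V\le0$. Hence $e^{\gamma t}V(x(t))$ is a nonnegative local supermartingale, and so a supermartingale. The maximal inequality yields
\[
\mathcal P\Big\{\sup_{t\ge0}e^{\gamma t}|x(t)|^2\ge r^2\Big\}\le\frac{b|x_0|^2}{ar^2}.
\]
Letting $x_0\to0$ gives i). Letting $r\to\infty$ shows that the supremum is almost surely finite, which gives ii).
\end{proof}

\section{Stochastic Stability Analysis}
The following is Theorem 1 of \cite{ZHZ}.

\begin{theorem}\label{open}
Let the rule base be complete and let Assumption~\ref{ass} hold. Suppose that matrices $P_j$ of the form (\ref{structure}), a diagonal matrix $D$ and symmetric matrices $Q_{ij}=Q_{ji}$ satisfy, for all $i,j\in\mathcal S$,
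\begin{gather}
P_j>0,\qquad D\ge D_j,\qquad [Q_{ij}]>0,\label{h1}\\
(P_jA_i)^S+C_i^\tau(P_j+\beta D)C_i+Q_{ij}<0.\label{h2}
\end{gather}
Then the origin of (\ref{plant}) with $u=0$ is stochastically asymptotically stable in the large.
\end{theorem}

\begin{proof}
Put $P(x)=\sum_ih_i(x)P_i$ and $d_j(t)=\sum_\rho\mu_j^\rho(t)d_j^\rho$. In the $j$th diagonal entry of $P(x)$, the membership functions of each coordinate other than $x_j$ sum to one. Thus
\[
P(x)=\bar P+\diag\big(d_1(x_1),\dots,d_n(x_n)\big).
\]
Consequently, the function
\[
V(x)=x^\tau\bar Px+2\sum_{j=1}^n\int_0^{x_j}t\,d_j(t)\,dt
\]
satisfies
\begin{equation}\label{derivs}
\nabla V=2P(x)x,\quad
\tfrac12\nabla^2V=P(x)+\diag\big(x_jd_j'(x_j)\big).
\end{equation}
Write $D=\diag(\delta_1,\dots,\delta_n)$. The diagonal entries in (\ref{h1}) give $0<d_j^\rho\le\delta_j$. Since every $\rho$ is some $\alpha_{ij}$,
\begin{equation}\label{scalar}
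|t\,d_j'(t)|\le\delta_j\sum_\rho|t\,(\mu_j^\rho)'(t)|\le\beta\delta_j.
\end{equation}
So $\nabla^2V$ is bounded and $\frac12\nabla^2V\le P(x)+\beta D$. Applying (\ref{jensen}), (\ref{h2}) and (\ref{slack}) in turn, we obtain
\begin{align*}
\mathcal LV&\le\sum_{i,j}h_ih_j\,x^\tau\big[(P_jA_i)^S+C_i^\tau(P_j+\beta D)C_i\big]x\\
&\le-\sum_{i,j}h_ih_j\,x^\tau Q_{ij}x\le-\frac\lambda s|x|^2,
\end{align*}
where $\lambda>0$ is the least eigenvalue of $[Q_{ij}]$. Finally, choose $a,b>0$ with $aI\le P_i\le bI$ for all $i$. Then $V(x)=2\int_0^1\theta\,x^\tau P(\theta x)x\,d\theta$ lies between $a|x|^2$ and $b|x|^2$, and Lemma~\ref{test} applies.
\end{proof}

\begin{remark}
By (\ref{derivs}), $V$ is the line integral function of \cite{RW}, and (\ref{scalar}) gives the Hessian bound sought in Lemma 2 of \cite{ZHZ}. The proof offered there passes, in its (22)--(23), through the termwise estimate
\[
y^\tau(\nabla h_i)x^\tau D_iy\le|x^\tau\nabla h_i|\;y^\tau D_iy,
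\]
which is false in general. Take $n=2$, $h_i=\mu(x_1)$, $D_i=I$ and $y=(1,1)^\tau$. The left side is $\mu'(x_1)(x_1+x_2)$, which is unbounded above in $x_2$ when $\mu'(x_1)\ne0$. The right side does not depend on $x_2$. Such unbounded terms cancel only in the sum over the rules.
\end{remark}

\begin{remark}
The same proof allows $\beta D$ in (\ref{h2}) to be replaced by any $\diag(\Delta_1,\dots,\Delta_n)\ge0$ with $t\,d_j'(t)\le\Delta_j$ for all $t$ and $j$. In particular, $\beta$ may be lowered to $\max_j\sum_\rho\sup_t|t\,(\mu_j^\rho)'(t)|$. When all the $P_i$ coincide one may take $\Delta_j=0$, which recovers the common quadratic criterion.
\end{remark}

\section{Fuzzy Controller Design}
The control law $u=\sum_jh_jK_jx$ gives the closed loop
\begin{equation}\label{closed}
dx=\sum_{i,j}h_ih_jA_{ij}x\,dt+C(x)x\,dW,
\end{equation}
where $A_{ij}=A_i+B_iK_j$. In Theorems~\ref{cl} and~\ref{design}, the $h_i$ may be any continuous nonnegative functions with sum one. Neither (\ref{basis}) nor Assumption~\ref{ass} is needed.

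\begin{theorem}\label{cl}
Suppose that $P>0$ and symmetric matrices $\bar Q_{ij}=\bar Q_{ji}$ with $[\bar Q_{ij}]>0$ satisfy
\begin{equation}\label{quad}
(PA_{ij})^S+C_i^\tau PC_i+\bar Q_{ij}<0,\qquad i,j\in\mathcal S.
\end{equation}
Then the origin of (\ref{closed}) is stochastically asymptotically stable in the large.
\end{theorem}

\begin{proof}
Take $V=x^\tau Px$. By (\ref{jensen}) and (\ref{quad}), $\mathcal LV\le-\sum_{i,j}h_ih_jx^\tau\bar Q_{ij}x$. Now use (\ref{slack}) and Lemma~\ref{test}.
\end{proof}

\begin{remark}
Theorem 2 of \cite{ZHZ} assumes, for \emph{every} $k\in\mathcal S$, that $P_k=\bar P+D_k>0$, $D\ge D_k$, $[\bar Q_{ijk}]_{i,j}>0$ and
\[
(P_kA_{ij})^S+C_i^\tau(P_k+\beta D)C_i+\bar Q_{ijk}<0,\quad i,j\in\mathcal S.
\]
Here $D\ge D_k>0$. Fixing $k=1$ and discarding the nonnegative term $\beta C_i^\tau DC_i$ gives (\ref{quad}). That theorem is therefore a special case of Theorem~\ref{cl}.
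\end{remark}

For the design, let $\Upsilon_{ij}=A_i\Omega_j+B_iM_j$ and, for symmetric $X,R,Q$, define
\[
N_{ij}(X,R,Q)=
\begin{bmatrix}
\Upsilon_{ij}^S+R+Q&\Upsilon_{ij}&0&XC_i^\tau\\
*&-\Omega_j^S&X-\Omega_j&0\\
*&*&-R&0\\
*&*&*&-X
\end{bmatrix}.
\]

\begin{theorem}\label{design}
Suppose that matrices $\Omega_j,M_j$ and symmetric matrices $X$, $R_{ij}$, $Q_{ij}=Q_{ji}$ satisfy
\begin{equation}\label{lmi}
[Q_{ij}]>0,\qquad N_{ij}(X,R_{ij},Q_{ij})<0,\quad i,j\in\mathcal S.
\end{equation}
Then each $\Omega_j$ is invertible, and the gains $K_j=M_j\Omega_j^{-1}$ make the origin of (\ref{closed}) stochastically asymptotically stable in the large.
\end{theorem}

\begin{proof}
The diagonal blocks give $X>0$ and $\Omega_j^S>0$. Hence $\Omega_j$ is invertible and $\Upsilon_{ij}=A_{ij}\Omega_j$. Put $P=X^{-1}$. For $x\ne0$, evaluate the quadratic form of $N_{ij}$ at $(z,y,z,w)$, where
\[
z=Px,\qquad y=A_{ij}^\tau z,\qquad w=PC_ix.
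\]
Since $z^\tau\Upsilon_{ij}=y^\tau\Omega_j$, all terms containing $\Omega_j$ or $R_{ij}$ cancel. What remains is
\begin{align*}
0&>2y^\tau Xz+2z^\tau XC_i^\tau w-w^\tau Xw+z^\tau Q_{ij}z\\
&=x^\tau\big[(PA_{ij})^S+C_i^\tau PC_i+PQ_{ij}P\big]x.
\end{align*}
The matrix $[PQ_{ij}P]$ is congruent to $[Q_{ij}]>0$, so Theorem~\ref{cl} applies with $\bar Q_{ij}=PQ_{ij}P$.
\end{proof}

The substitution above is the familiar elimination of slack variables. It does the work of the decoupling lemma quoted as Lemma 3 in \cite{ZHZ}, from which the form of $N_{ij}$ comes.

We now turn to Theorem 3 of \cite{ZHZ}, writing $X_k$ for the variable called $\bar P_k$ there. Its unknowns are $P_k=\bar P+D_k$ as in (\ref{structure}), diagonal $D,\bar D$, symmetric $X_k$, $R_{ijk}$, $Q_{ijk}=Q_{jik}$, and $\Omega_j,M_j$. It minimizes $\sum_k\tr(X_kP_k)+\tr(\bar DD)$ subject to, for all $i,j,k\in\mathcal S$,
\begin{gather}
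P_k>0,\quad D\ge D_k,\quad
\begin{bmatrix}X_k&I\\I&P_k\end{bmatrix}\ge0,\quad
\begin{bmatrix}\bar D&I\\I&D\end{bmatrix}\ge0,\label{c1}\\
[Q_{ijk}]_{i,j}>0,\quad
\begin{bmatrix}N_{ij}(X_k,R_{ijk},Q_{ijk})&G_{ik}^\tau\\ *&-\beta^{-1}\bar D\end{bmatrix}<0,\label{c2}
\end{gather}
where $G_{ik}=[\,C_iX_k\ \ 0\ \ 0\ \ 0\,]$. It asserts that a minimizer gives stabilizing gains $K_j=M_j\Omega_j^{-1}$. The first statement below contains this assertion.

\begin{corollary}\label{cor}
At every feasible point of (\ref{c1})--(\ref{c2}), the gains $K_j=M_j\Omega_j^{-1}$ make the origin of (\ref{closed}) stochastically asymptotically stable in the large. Moreover, the feasible points give exactly the same set of gains as the solutions of (\ref{lmi}).
\end{corollary}

\begin{proof}
Take $k=1$ in (\ref{c2}) and delete the last block row and column. The result is (\ref{lmi}), so Theorem~\ref{design} applies.

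Conversely, given a solution of (\ref{lmi}), set $X_k=X$, $R_{ijk}=R_{ij}$ and $Q_{ijk}=Q_{ij}$. Let $\bar P$ be the off-diagonal part of $X^{-1}$, and let $D_k=D$ be its diagonal part. With $\bar D=\kappa I$ and $\kappa$ large, Schur complements give (\ref{c1}) and (\ref{c2}).
\end{proof}

\begin{remark}
The proof in \cite{ZHZ} uses the equalities $X_k=P_k^{-1}$ and $\bar D=D^{-1}$. Under (\ref{c1}) these hold only when the objective equals its lower bound $(s+1)n$. Corollary~\ref{cor} does not need them, and one LMI feasibility problem replaces the iteration.
\end{remark}

\section{Numerical Example}
The reduction in Section IV raises the question of whether Theorem~\ref{open} also has a quadratic proof. The following data, which can be checked by hand, show that it does not.

\begin{example}
Let $n=s=2$, $h_1=\mu_1^1=e^{-x_1^2}$, $h_2=\mu_1^2=1-h_1$ and $\mu_2^1\equiv1$. Take $C_1=C_2=0.1I$ and
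\[
A_1=\begin{bmatrix}-1&0\\-2&-1\end{bmatrix},\qquad
A_2=\begin{bmatrix}-1&2\\0&-1\end{bmatrix}.
\]
Since $2t^2e^{-t^2}\le2/e$, Assumption~\ref{ass} holds with $\beta_{i1}=0.74$ and $\beta_{i2}=0.01$, so $\beta=1.5$. Choose $P_1=D=\diag(1.1,1)$, $P_2=\diag(0.9,1)$, $Q_{12}=Q_{21}=-0.2I$ and
\[
Q_{11}=\begin{bmatrix}1.1&1\\1&1\end{bmatrix},\qquad
Q_{22}=\begin{bmatrix}0.9&-0.9\\-0.9&1\end{bmatrix}.
\]
Then (\ref{h1}) holds, because $Q_{11}>0$ and
\[
Q_{22}-0.04\,Q_{11}^{-1}=\begin{bmatrix}0.5&-0.5\\-0.5&0.56\end{bmatrix}>0.
\]
The four matrices $-(P_jA_i)^S-Q_{ij}$ are
\[
Q_{11},\quad Q_{22},\quad
\begin{bmatrix}2&2\\2&2.2\end{bmatrix},\quad
\begin{bmatrix}2.4&-2.2\\-2.2&2.2\end{bmatrix}.
\]
Each is positive definite, with least eigenvalue at least $\det/\tr>0.047$. As $C_i^\tau(P_j+\beta D)C_i\le0.0275I$, condition (\ref{h2}) holds and Theorem~\ref{open} applies.

Now let $U=x^\tau Px$ with any $P>0$, and put $v=(1,-1)^\tau$, $w=(1,1)^\tau$. Since $A_1v=-w$ and $A_2w=v$,
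\begin{align*}
\lim_{t\to0}t^{-2}\mathcal LU(tv)&=-2v^\tau Pw+0.01\,v^\tau Pv,\\
\lim_{t\to\infty}t^{-2}\mathcal LU(tw)&=2w^\tau Pv+0.01\,w^\tau Pw.
\end{align*}
The two limits have a positive sum, so $\mathcal LU>0$ somewhere. Hence this system has no global quadratic Lyapunov function.
\end{example}

\section{Conclusion}
The three theorems of \cite{ZHZ} have been proved by direct calculation. For a complete rule base under Assumption~\ref{ass}, separation of variables reduces the Hessian estimate to the scalar bound (\ref{scalar}). The closed-loop results follow from one quadratic function and one substitution, for any continuous basis functions.

Example 1 shows that the non-quadratic function is a real gain in stability analysis. By Corollary~\ref{cor}, the design conditions of \cite{ZHZ} do not inherit that gain. A design that does would have to couple the different matrices $P_k$, as the slack variables of Theorem~\ref{open} do.

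\begin{thebibliography}{10}
\bibitem{TS} T. Takagi and M. Sugeno, ``Fuzzy identification of systems and its applications to modeling and control,'' \emph{IEEE Trans. Syst., Man, Cybern.}, vol. 15, pp. 116--132, 1985.

\bibitem{KL} E. Kim and H. Lee, ``New approaches to relaxed quadratic stability condition of fuzzy control systems,'' \emph{IEEE Trans. Fuzzy Syst.}, vol. 8, pp. 523--534, 2000.

\bibitem{THW} K. Tanaka, T. Hori, and H. O. Wang, ``A multiple Lyapunov function approach to stabilization of fuzzy control systems,'' \emph{IEEE Trans. Fuzzy Syst.}, vol. 11, pp. 582--589, 2003.

\bibitem{RW} B.-J. Rhee and S. Won, ``A new fuzzy Lyapunov function approach for a Takagi-Sugeno fuzzy control system design,'' \emph{Fuzzy Sets Syst.}, vol. 157, pp. 1211--1228, 2006.

\bibitem{GG} K. Guelton, T.-M. Guerra, M. Bernal, T. Bouarar, and N. Manamanni, ``Comments on fuzzy control systems design via fuzzy Lyapunov functions,'' \emph{IEEE Trans. Syst., Man, Cybern. B}, vol. 40, pp. 970--972, 2010.

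\bibitem{GSB} T. Gonz\'alez, A. Sala, and M. Bernal, ``A generalised integral polynomial Lyapunov function for nonlinear systems,'' \emph{Fuzzy Sets Syst.}, vol. 356, pp. 77--91, 2019.

\bibitem{ZHZ} S. Zhou, Y. Han, and B. Zhang, ``Stabilization of It\^o stochastic T-S models via line integral and novel estimate for Hessian matrices,'' arXiv:2004.00194, 2020.

\bibitem{EOA} L. El Ghaoui, F. Oustry, and M. AitRami, ``A cone complementarity linearization algorithm for static output-feedback and related problems,'' \emph{IEEE Trans. Autom. Control}, vol. 42, pp. 1171--1176, 1997.

\bibitem{Mao} X. Mao, \emph{Stochastic Differential Equations and Their Applications}. Chichester, U.K.: Horwood, 1997.

\bibitem{OS} M. Ondrej\'at and J. Seidler, ``An elementary proof of the generalized It\^o formula,'' \emph{Math. Slovaca}, vol. 75, no. 1, pp. 205--214, 2025.
\end{thebibliography}

\end{document}
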